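# Policy Optimization for Adversarial Linear MDPs: $\sqrt{dT\log A}$ Regret under Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the optimal dependence on the dimension for adversarial linear Markov decision processes (MDPs) with unknown transitions and bandit feedback. With $d$ features, $A$ actions, horizon $H$ and $T$ episodes, our polynomial-time algorithm has regret $\widetilde{\mathcal O}(H^2\sqrt{dT\min\{d,\log A\}})$ with high probability against an oblivious adversary. It needs no simulator or exploratory assumption. This improves the $\widetilde{\mathcal O}((d^{3/2}H^{11/4}+d^{7/4}H^{9/4})\sqrt T)$ bound of Levy et al. (2026) in both $d$ and $H$. For small action sets, the $\sqrt d$ dependence is, to our knowledge, new even when the losses are fixed. If only the total loss of each episode is observed, the bound grows by one factor of $H$.

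The algorithm freezes its base policy for about $\sqrt T$ episodes at a time, which makes ordinary least squares unbiased and removes all covering arguments. Reacting this slowly would normally cost linear regret. We show that the cost can be earned back within each block, by using online regression to choose between two actions sampled from the base policy.

## 1 Introduction

In a linear MDP, every state-action pair has a feature vector in $\mathbb R^d$, and both the losses and the transition probabilities are linear in it (Jin et al., 2020). In the adversarial version, the losses change between episodes and the learner observes them only along its own trajectory. Linear bandits and linear contextual bandits are the case of horizon one.

For linear bandits, Wei (2026) showed that Follow-the-Perturbed-Leader achieves $\sqrt T$ regret on general action sets, and asked about extensions to linear contextual bandits and linear MDPs. One obstacle is that the estimator draws about $\sqrt T$ auxiliary samples from the current action distribution in every round. In an unknown MDP, each such sample costs a real episode.

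Polynomial-time $\sqrt T$ regret for adversarial linear MDPs was obtained only recently (Liu et al., 2026; Kulkarni et al., 2026; Levy et al., 2026). The sharpest bound we know of grows as $d^{7/4}$, while the lower bound is of order $\sqrt{d\min\{d,\log A\}}$. We close this gap.

**Theorem 1 (Main result, informal).** *There is a polynomial-time algorithm whose regret in every adversarial linear MDP with unknown transitions and bandit feedback is, with high probability,*
$$\widetilde{\mathcal O}\Big(H^2\sqrt{dT\min\{d,\log A\}}\Big).$$
*Under aggregate feedback, the same holds with $H^3$ in place of $H^2$. The dependence on $d$, $A$ and $T$ is optimal up to factors polylogarithmic in $dT$. Theorems 9–11 give the formal statements.*

**Table 1.** Linear MDPs with unknown transitions and no simulator. Earlier bounds may hide factors of $\log A$, while ours do not.

| Method | Losses | Feedback | Regret in $\widetilde{\mathcal O}$ |
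|---|---|---|---|
| He et al. (2023) | fixed | per step | $dH^{3/2}\sqrt T+\mathrm{poly}(d,H)$ |
| Liu et al. (2024), inefficient | adversarial | per step | $\mathrm{poly}(d,H)\sqrt T$ |
| Liu et al. (2026) | adversarial | aggregate | $\mathrm{poly}(d,H)\sqrt T$ |
| Kulkarni et al. (2026) | adversarial | per step | $d^2H^{5/2}\sqrt T$ |
| Levy et al. (2026) | adversarial | per step | $(d^{3/2}H^{11/4}+d^{7/4}H^{9/4})\sqrt T$ |
| **This paper** | adversarial | per step | $H^2\sqrt{dT\min\{d,\log A\}}$ |
| **This paper** | adversarial | aggregate | $H^3\sqrt{dT\min\{d,\log A\}}$ |

With exponentially many actions, our bound is within $\sqrt H$ and logarithmic factors of the $\Omega(dH^{3/2}\sqrt T)$ lower bound for fixed losses (Zhou et al., 2021). With few actions, it improves the dependence on $d$ of the bounds for fixed losses that we know of.

The key element is a *tilted episode*, in which the learner samples two actions from its base policy and biases the choice between them. The stability term of a slow policy update is a variance of the $Q$-function over actions. Tilted episodes outperform the base policy by a constant multiple of that same variance, so the two cancel. Appendix A discusses further related work and the origins of our tools.

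## 2 Notation and Setting

**Notation.** We write $\lesssim$ and $\mathcal O$ for bounds up to a universal constant. The symbol $\mathbb E^\pi$ averages over a fresh trajectory of $\pi$, with everything else held fixed. The symbols $\mathbb E_{\pi(s)}$ and $\mathrm{Var}_{\pi(s)}$ refer to $a\sim\pi(\cdot\mid s)$. All functions are measurable.

**Setting.** The states form disjoint layers $\mathcal S_1,\dots,\mathcal S_{H+1}$. Each episode starts from a fixed unknown distribution on $\mathcal S_1$. Each state offers at most $A$ actions, where $A\ge2$, with known features $\phi(s,a)$.

**Assumption 1 (Linear MDP).** We have $\|\phi(s,a)\|_2\le1$, and the following hold on each layer $h\le H$.

- For every $f:\mathcal S_{h+1}\to[-1,1]$, there is $w$ with $\|w\|_2\le\sqrt d$ and $\mathbb E[f(s')\mid s,a]=\langle\phi(s,a),w\rangle$.
- The loss in episode $t$ is $\langle\phi(s,a),\theta_{t,h}\rangle\in[0,1]$, where $\|\theta_{t,h}\|_2\le\sqrt d$. These vectors are fixed before play begins.

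We work with the rescaled loss $\ell_t=\langle\phi,\theta_{t,h}\rangle/H$. Its value functions $Q_t^\pi(s,a)$ and $V_t^\pi(s)$ lie in $[0,1]$. On each layer, $Q_t^\pi$ is linear in $\phi$ with a weight vector of norm at most $2\sqrt d$. Without an argument, $V_t^\pi$ denotes the average over the initial state.

Let $y_t=\sum_h\ell_t(s_{t,h},a_{t,h})\in[0,1]$. Under *per-step* feedback the learner observes every summand. Under *aggregate* feedback it observes only $y_t$. It always observes the states it visits. With $\pi^\star$ minimizing $\sum_tV_t^\pi$, the regret in the original scale is
$$\mathrm{Reg}_T=H\sum_{t=1}^T\big(y_t-V_t^{\pi^\star}\big).$$

### 2.1 Least Squares on a Random Set of Episodes

For regressors $(x_t)_{t\in G}$ and a query $q$ in $\mathbb R^d$, define the leverage
$$\mathrm{lev}_G(q)=\min\Big\{\sum_{t\in G}c_t^2:\ \sum_{t\in G}c_tx_t=q\Big\}.$$
For labels $Y_t$, let $\mathrm{LS}_G[Y](q)=\sum_tc_tY_t$, with the minimizing coefficients. This is the ordinary least-squares prediction. If $q$ is outside the span of the regressors, the leverage is $\infty$ and the prediction is $0$.

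**Lemma 2.** *Let $G$ be a random subset of a finite set $\mathcal I$, uniform given its size. Attach i.i.d. trajectories to the elements of $\mathcal I$, independently of $G$. Let $x_t$ be one fixed function of trajectory $t$. Let $Y_t$ be a function of trajectory $t$ that may depend on $t$. Suppose all labels lie in one interval of length one and $\mathbb E[Y_t\mid x_t]=\langle x_t,w_t\rangle$.*

*For a fixed $q$, put $\zeta=\mathrm{LS}_G[Y](q)-\langle q,\bar w\rangle$, where $\bar w$ is the average of $w_t$ over $\mathcal I$. Then:*

1. *$\mathbb E[e^{\lambda\zeta}\mathbf 1\{\mathrm{lev}_G(q)\le r\}]\le e^{\lambda^2r/4}$ for all $\lambda\in\mathbb R$ and $r\ge0$.*
2. *$\Pr\big(|\zeta|>\sqrt{L\,\mathrm{lev}_G(q)}\big)\le2e^{-L}$ for all $L>0$.*
3. *If $|G|=m$ and $x$ is an independent copy of the regressor, then $\mathbb E\min\{1,\mathrm{lev}_G(x)\}\le2d/(m+1)$.*

Unless stated otherwise, for a pair $(s,a)$ in layer $h$ the query is $\phi(s,a)$ and the regressors are $\phi(s_{t,h},a_{t,h})$.

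## 3 Tilted Episodes: Motivation and Central Ideas

This section is informal and ignores $H$ and logarithms of $T$.

### 3.1 Frozen Policies and Obstacles

Suppose we hold a policy $\pi$ fixed for $n$ episodes. By Lemma 2, we can estimate the block's average $Q$-function without bias and with bounded variance, except on pairs that $\pi$ visits with total probability about $d/n$. We treat those pairs optimistically and take an exponential-weights step of size $\alpha\lesssim1$ at every state. The regret should be about
$$\frac{dT}{n}+\frac{n\log A}{\alpha}+\alpha n\sum_{\text{blocks}}\mathbb E\,\mathrm{Var}_{\pi(s)}Q. \tag{1}$$
For constant $\alpha$ and $n=\sqrt{dT/\log A}$, the first two terms give the desired rate. The third, the stability term, can then be of order $T$. Balancing all three gives only $T^{2/3}$.

### 3.2 Tilted Episodes

The stability term is large only when two actions $a^+,a^-$ sampled from $\pi$ tend to have different values. Their difference in value is linear in $\phi(s,a^+)-\phi(s,a^-)$. Online regression predicts it with regret about $d$ per block, even when the losses change in every episode.

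Biasing the choice toward the action predicted to be better saves $cn\,\mathbb E\,\mathrm{Var}_{\pi(s)}Q-d$ per block relative to $\pi$, for a constant $c>0$. When $\alpha\le c$, this refund cancels the third term of (1).

### 3.3 Moving the Stability Term

The stability term arises at the comparator's states, whereas the refund is earned at the learner's. A bonus can move the term from one distribution to the other. However, the value function of that bonus must itself be estimated, which creates another stability term.

To close this loop, we encode the bonus as a survival probability $Z\in[0,1]$ and pass the estimates through
$$\psi(x)=\begin{cases}x,&x\ge0,\\ e^x-1,&x<0.\end{cases}$$
Where the accumulated bonus is large, $\psi$ is nearly flat and suppresses the estimation noise.

## 4 Algorithm Overview

Fix $\delta\in(0,1)$ and set
$$L=\max\{22,\lceil\log_2(T/\delta)\rceil\},\quad m=\Big\lceil L\sqrt{dT/\log A}\Big\rceil,\quad n=4Lm,\quad\alpha=\frac1{256L}.$$
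We assume $\log A\le dT$, since otherwise our bounds exceed $HT$. In particular, $m\ge L$.

**Algorithm 1.** Let $\pi_1$ be uniform. Divide the episodes into consecutive blocks of length $n$. In block $j$, write $\pi=\pi_j$ and do the following.

**Step 1: Assign roles.** Choose disjoint sets $G_1,\dots,G_L$ of $m$ episodes each, uniformly from the block. Their union $\mathcal P$ is the set of *pilot* episodes. Let $\mathcal I$ contain the other $3n/4$ episodes. At the start of each $t\in\mathcal I$, a fair coin declares it *main* or *tilted*. Let $\mathcal M$ be the set of main episodes.

**Step 2: Play.** At step $h$ of episode $t$, in state $s$, draw $a^+,a^-\sim\pi(\cdot\mid s)$ independently. Put $z_{t,h}=\phi(s,a^+)-\phi(s,a^-)$ and
$$f_{t,h}=\mathrm{clip}_{[-1,1]}\Big(z_{t,h}^\top\Big(I+z_{t,h}z_{t,h}^\top+\sum_\tau z_{\tau,h}z_{\tau,h}^\top\Big)^{-1}\sum_\tau\varepsilon_{\tau,h}y_\tau z_{\tau,h}\Big),$$
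where $\tau$ ranges over the earlier main episodes of this block. Draw a sign $\varepsilon_{t,h}$ and play the corresponding action $a^\pm$. The sign is fair in pilot and main episodes. In tilted episodes,
$$\Pr(\varepsilon_{t,h}=\pm1)=\tfrac12\mp\tfrac14f_{t,h}.$$

**Step 3: Define the bonus from the pilot episodes.** After the block, for $(s,a)$ in layer $h$, let
$$\rho(s,a)=\frac1n+\max_{i\le L}\mathrm{lev}_{G_i}(s,a),\qquad\sigma^2(s,a)=\min\{1,10^4L^3\rho(s,a)\},$$
$$Q^0=\mathrm{clip}_{[0,1]}\,\mathrm{LS}_{\mathcal P}\Big[\sum_{k=h}^H\ell_t(s_{t,k},a_{t,k})\Big],\qquad b(s)=\min\Big\{1,\ 16\,\mathbb E_{\pi(s)}\sigma^2+\frac{\mathrm{Var}_{\pi(s)}Q^0}{8L^2}\Big\}.$$
Call a pair *covered* if $\sigma(s,a)<1$.

**Step 4: Estimate from the main episodes.** Let
$$\widehat Q=\mathrm{LS}_{\mathcal M}\Big[\sum_{k=h}^H\ell_t(s_{t,k},a_{t,k})\Big],\qquad\widehat Z=\mathrm{LS}_{\mathcal M}\Big[\prod_{k=h+1}^H(1-b(s_{t,k}))\Big].$$
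Set $\widetilde Q_j=-1$ on uncovered pairs. On covered pairs, set
$$\widetilde Q_j=\min\Big\{2,\ \psi\big(\widehat Q+2L(\widehat Z^2-1)-\sigma^2/4\big)\Big\}.$$

**Step 5: Update.** Set $\pi_{j+1}(a\mid s)\propto\pi_j(a\mid s)\exp(-\alpha\widetilde Q_j(s,a))$.

The pilot and main trajectories are i.i.d. trajectories of $\pi$, independent of the roles, because $f_{t,h}$ does not affect them. Data from tilted episodes are never used.

**Computation.** Functions are evaluated only at visited states. On each layer, $\widetilde Q_j$ is described by $L$ Gram matrices with their pseudoinverses and two vectors, so one evaluation costs $\mathcal O(Ld^2)$. The whole run takes $\mathcal O(AHd^2T^2+Hd^3T)$ operations on real numbers.

## 5 Regret Decomposition

Let $J=\lfloor T/n\rfloor$, and let $\mathbb E_j$ condition on the history before block $j$. We often omit the block index.

Let $\bar\ell$ be the average of $\ell_t$ over $\mathcal I$, and let $Q,V$ be its value functions under $\pi$. On layer $h$, define
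$$Z(s,a)=\mathbb E^\pi\Big[\prod_{k=h+1}^H(1-b(s_k))\,\Big|\,s_h=s,a_h=a\Big],\qquad Z(s)=(1-b(s))\,\mathbb E_{\pi(s)}Z(s,a),$$
$$X(s,a)=Q(s,a)+2L\big(Z(s,a)^2-1\big),\qquad X(s)=V(s)+2L\big(Z(s)^2-1\big).$$
On layer $H+1$, set $Z=1$ and $V=X=0$. All these functions are determined by the past, the loss sequence and the *pilot data*, meaning the sets $G_i$ and their trajectories.

Jensen's inequality gives $X(s,a)\le\bar\ell(s,a)+\mathbb E[X(s')\mid s,a]$. The function $\psi$ is increasing, convex and $1$-Lipschitz, and $\bar\ell\ge0$. Therefore
$$\psi(X(s,a))\le\bar\ell(s,a)+\mathbb E[\psi(X(s'))\mid s,a]. \tag{2}$$

Let $\widetilde V_j(s)=-\alpha^{-1}\log\mathbb E_{\pi_j(s)}e^{-\alpha\widetilde Q_j}$. For every pair, the update telescopes:
$$\sum_{j\le J}\big(\widetilde V_j(s)-\widetilde Q_j(s,a)\big)=\frac1\alpha\log\frac{\pi_{J+1}(a\mid s)}{\pi_1(a\mid s)}\le\frac{\log A}{\alpha}. \tag{3}$$

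Put $\Delta_t=V_t^{\pi_j}-V_t^{\pi^\star}$, and let $\bar\Delta_j$ be its average over $\mathcal I$. Define
$$\begin{aligned}
E_j&=\mathbb E^{\pi^\star}\sum_{h=1}^H\Big[\widetilde Q_j(s_h,a_h)-\psi(X(s_h,a_h))+\psi(X(s_h))-\widetilde V_j(s_h)\Big]&&\text{(estimation)},\\
B_j&=\mathbb E^{\pi}\big[V(s_1)-\psi(X(s_1))\big]&&\text{(bonus)},\\
F_j&=\textstyle\sum_{t\in\text{block }j}(y_t-V_t^{\pi_j})&&\text{(refund)},\\
R_j&=\textstyle\sum_{t\in\text{block }j}\Delta_t-n\bar\Delta_j&&\text{(sampling)}.
\end{aligned}$$
Summing (2) along a trajectory of $\pi^\star$ gives
$$\bar\Delta_j\le B_j+E_j+\mathbb E^{\pi^\star}\sum_h\big(\widetilde V_j(s_h)-\widetilde Q_j(s_h,a_h)\big). \tag{4}$$
We apply (3) and charge $n$ for a final incomplete block:
$$\frac{\mathrm{Reg}_T}{H}\le n+\frac{nH\log A}{\alpha}+\sum_{j\le J}\big(nE_j+nB_j+F_j+R_j\big). \tag{5}$$
The bounds on $B_j$ and $F_j$ will contain, with opposite signs, the quantity
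$$\mathcal V_j=\mathbb E^{\pi}\sum_{h=1}^H\mathrm{Var}_{\pi(s_h)}Q.$$

## 6 Stability Analysis

Call a covered pair *regular* if
$$\mathrm{lev}_{\mathcal M}\le\rho,\qquad|\widehat Q-Q|\le\sqrt{L\rho},\qquad|\widehat Z-Z|\le\sqrt{L\rho},\qquad|Q^0-Q|\le2\sqrt{L\rho},$$
and *bad* otherwise. Write $\mathbf 1_{\rm reg}$ and $\mathbf 1_{\rm bad}$ for the indicators. Both vanish on uncovered pairs. The first-order error at a pair is
$$\xi=(\widehat Q-Q)+4LZ(\widehat Z-Z).$$

**Lemma 3.** *In every block, the following hold.*

1. *For each fixed pair, $\mathbb E_j\mathbf 1_{\rm bad}\lesssim2^{-L}$.*
2. *Given the past and the pilot data, $\mathbb E[e^{\lambda\xi-|\lambda|\sigma^2/8}\mathbf 1_{\rm reg}]\le1$ for each pair and each $\lambda\in[-1,1]$.*
3. *For each layer, $\mathbb E_j\mathbb E^\pi\sigma^2(s_h,a_h)\lesssim dL^5/n$.*

We only ever average these statements over pairs. There is no union bound over states, actions or value functions.

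### 6.1 Bounding $E_j$

**Lemma 4.** *For each fixed pair $(s,a)$,*
$$\mathbb E_j\exp\Big(\frac{\widetilde Q_j(s,a)-\psi(X(s,a))}{L}\Big)\le1+\mathcal O(2^{-L}),\qquad\mathbb E_j\exp\Big(\frac{\psi(X(s))-\widetilde V_j(s)}{L}\Big)\le1+\mathcal O(2^{-L}).$$

**Corollary 5.** *With probability at least $1-\delta/4$, $\sum_jE_j\lesssim HL^2$.*

### 6.2 Bounding $B_j$

**Theorem 6.** *With probability at least $1-\delta/4$,*
$$\sum_jB_j\le\frac1L\sum_j\mathcal V_j+\mathcal O\Big(\frac{JHdL^6}{n}+HL^2\Big).$$

## 7 Refund Analysis and Final Regret Bounds

### 7.1 Tilted Episodes

The next lemma bounds the effect of tilting all layers at once by a square loss. From now on, trajectories include the candidate actions and the signs, and the signs are fair under $\mathbb E^\pi$.

**Lemma 7.** *Let $f_h\in[-1,1]$ be a function of $(s_h,a_h^+,a_h^-)$, and let $y\in[0,1]$ be a function of the trajectory. Put $Y_h=\varepsilon_hy$. If $\mathbb E^{\rm tilt}$ uses $\Pr(\varepsilon_h=\pm1)=\frac12\mp\frac14f_h$, then*
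$$\mathbb E^{\rm tilt}y-\mathbb E^\pi y\le\frac14\,\mathbb E^\pi\sum_h\big[(f_h-Y_h)^2-Y_h^2\big].$$

**Theorem 8.** *With probability at least $1-\delta/4$,*
$$\sum_jF_j\le-\frac{3n}{64}\sum_j\mathcal V_j+\mathcal O\big(JHdL+H\sqrt{TL}\big).$$

### 7.2 Final Regret Bounds

Since $1/L\le3/64$, the refund in Theorem 8 cancels the variance term of Theorem 6 in (5).

**Theorem 9.** *Under Assumption 1 and per-step feedback, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T\lesssim H^2\sqrt{dT\log A}\,\log^4(2T/\delta).$$
*After discarding actions with nearly identical features, $\log A$ can be replaced by $\min\{\log A,\,d\log(3dT)\}$.*

**Theorem 10.** *Under aggregate feedback, the variant in Appendix E.2 satisfies the same bounds with $H^3$ in place of $H^2$.*

The matching lower bound is a standard hypercube argument, which we include for completeness.

**Theorem 11.** *Let $2\le A\le2^{d-1}$ and $T\ge d\log_2A$. For every learner, there is a linear MDP with $H=2$ and fixed losses on which $\mathbb E\,\mathrm{Reg}_T\gtrsim\sqrt{dT\log A}$.*

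## 8 Open Problems

Three questions remain. First, a factor $\sqrt H$ separates Theorem 9 from the lower bound of Zhou et al. (2021). Second, Lemma 2 requires an oblivious adversary, and we do not know whether the same rate holds against an adaptive one. Third, our running time is linear in $A$. The adaptive Gaussian perturbation of Wei (2026) suggests a version that uses only a linear optimization oracle at each state, but $\widetilde Q_j$ is nonlinear in the features.

## AI Disclosure

The results and the text were produced by Claude, an AI model. The proofs have not been refereed.

## Appendix A: Other Related Work

**Adversarial MDPs.** Without a simulator, efficient algorithms for linear MDPs improved from $T^{14/15}$ regret (Luo et al., 2021) to $T^{8/9}$ (Dai et al., 2023), $T^{6/7}$ (Sherman et al., 2023) and $T^{3/4}$ (Liu et al., 2024). Closest to this paper are Kulkarni et al. (2026) and Levy et al. (2026), who delay their estimates until enough episodes are available. The latter use exchangeability within blocks of about $d$ visits. Lemma 2 rests on the same symmetry, and the refund is what allows much longer blocks. For tabular MDPs, Li and Tsuchiya (2026) and Zhang (2026) obtain rates that are also optimal in $H$.

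**Origins of the tools.**

- Running exponential weights at each state is due to Even-Dar et al. (2009).
- Moving stability terms through bonuses is due to Luo et al. (2021). Our survival probability is related to the contracted features of Cassel and Rosenberg (2024).
- Using independence to replace a covering argument by a $\log A$ factor goes back to Auer (2002).
- Wei (2026) pairs two sampled actions to remove an intercept. Our pairing similarly removes the state value and the earlier losses.
- Abe and Long (1999) and Foster and Rakhlin (2020) convert regression predictions into action probabilities for a fixed reward model.

We have not seen regression used to refund the stability term of a frozen policy.

## Appendix B: Least-Squares Proofs

**Proof of Lemma 2.** We use the inequality of Carlen, Lieb and Loss (2006). If $\tau_1,\dots,\tau_k$ are sampled uniformly without replacement from $\mathcal I$ and $g_i\ge0$, then
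$$\mathbb E\prod_ig_i(\tau_i)\le\prod_i\Big(\frac1{|\mathcal I|}\sum_{t\in\mathcal I}g_i(t)^2\Big)^{1/2}. \tag{6}$$
Their statement has $k=|\mathcal I|$. Padding with functions equal to one gives (6).

List $G$ in uniformly random order $\tau_1,\dots,\tau_k$, and put $u_i=x_{\tau_i}$. Given $k$, the vectors $u_i$ are independent of the indices $\tau_i$, because all trajectories have the same law. Condition on $k$ and these vectors, and suppose the leverage is finite. The coefficients $c_i$ are now fixed, and
$$\zeta=\sum_ic_i\big(Y_{\tau_i}-\langle u_i,\bar w\rangle\big).$$
Let $g_i(t)=\mathbb E[\exp(\lambda c_i(Y_t-\langle u_i,\bar w\rangle))\mid x_t=u_i]$. The conditional expectation of $e^{\lambda\zeta}$ is $\mathbb E\prod_ig_i(\tau_i)$.

For uniform $t$, a label drawn given $x_t=u_i$ has mean $\langle u_i,\bar w\rangle$. By Jensen's inequality and Hoeffding's lemma, the average of $g_i(t)^2$ is therefore at most $e^{\lambda^2c_i^2/2}$. So (6) bounds the conditional expectation of $e^{\lambda\zeta}$ by $\exp(\lambda^2\mathrm{lev}_G(q)/4)$. This gives part 1, and Chernoff's bound gives part 2.

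For part 3, take $m+1$ i.i.d. regressors, and let $l_i$ be the leverage of the $i$-th with respect to the others. Its leverage with respect to all $m+1$ is
$$\min_c\{c^2+(1-c)^2l_i\}=\frac{l_i}{1+l_i},$$
read as $1$ if $l_i=\infty$. These numbers are the diagonal entries of a projection of rank at most $d$. By symmetry, each has mean at most $d/(m+1)$. Finally, $\min\{1,l\}\le2l/(1+l)$. ∎

We also use Hoeffding's (1963) bound for sampling without replacement. If $\bar u$ is the average of $k$ samples from a population lying in an interval of length $r$, then
$$\mathbb Ee^{\lambda(\bar u-\mathbb E\bar u)}\le e^{\lambda^2r^2/(8k)}. \tag{7}$$

**Proof of Lemma 3.** *Part 1.* The size of $\mathcal M$ is $\mathrm{Binomial}(3Lm,1/2)$. It is at least $Lm$ except with probability $e^{-Lm/6}\le e^{-L}$. In that case, split its first $Lm$ episodes into $L$ groups of size $m$.

Together with $G_1,\dots,G_L$, these groups give $2L$ i.i.d. leverages for the fixed pair. Adding regressors cannot increase leverage. Hence $\mathrm{lev}_{\mathcal M}>\rho$ forces all $L$ main leverages to exceed all $L$ pilot leverages. This has probability at most $\binom{2L}{L}^{-1}\le2^{-L}$.

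Given the pilot data, the function $b$ is fixed and $\mathcal M$ is a uniform subset of $\mathcal I$ given its size. Both labels in Step 4 lie in $[0,1]$ and have linear conditional means by Assumption 1. Thus Lemma 2 applies, with targets $Q(s,a)$ and $Z(s,a)$. Each error is at most $\sqrt{L\,\mathrm{lev}_{\mathcal M}}$ except with probability $2e^{-L}$.

Next let $Q^{\rm all}$ be the average of $Q_t^\pi$ over the whole block. Lemma 2, applied to $\mathcal P$ as a subset of the block, gives $|Q^0-Q^{\rm all}|\le\sqrt{L\,\mathrm{lev}_{\mathcal P}}$ except with probability $2e^{-L}$. By (7), $|Q-Q^{\rm all}|\le\sqrt{L/n}$ except with probability $2e^{-L}$. Both $\mathrm{lev}_{\mathcal P}$ and $1/n$ are at most $\rho$, which completes part 1.

*Part 2.* On a covered pair, $\rho=\sigma^2/(10^4L^3)$ is fixed by the pilot data. Cauchy–Schwarz and Lemma 2(1) give
$$\mathbb E[e^{\lambda\xi}\mathbf 1_{\rm reg}]\le\exp\big(\tfrac12\lambda^2(1+16L^2)\rho\big)\le e^{|\lambda|\sigma^2/8}.$$

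*Part 3.* We have $\sigma^2\le10^4L^3\big(1/n+\sum_i\min\{1,\mathrm{lev}_{G_i}\}\big)$. Apply Lemma 2(3) with $m=n/(4L)$. ∎

## Appendix C: Proofs of Lemma 4, Corollary 5 and Theorem 6

The derivative $\psi'(x)=\min\{1,e^x\}$ has a $1$-Lipschitz logarithm. Integrating gives $\psi(x+u)-\psi(x)\le\psi'(x)(e^u-1)$. Together with convexity, this yields
$$\psi'(x)u\le\psi(x+u)-\psi(x)\le\psi'(x)(u+u^2), \tag{8}$$
where the left inequality holds for all $u$ and the right one for $|u|\le1$. Directly from the definition,
$$1+\psi(x)\le2\psi'(x)\qquad\text{for }x\le1. \tag{9}$$

On a regular pair, $\sqrt{L\rho}=\sigma/(100L)$. Thus $|\xi|\le\sigma/20$ and $2L(\widehat Z-Z)^2\le\sigma^2/5000$. Put $u=\xi+2L(\widehat Z-Z)^2-\sigma^2/4$. Then
$$\widetilde Q_j=\psi(X+u),\qquad|u|\le0.3\sigma,\qquad u\ge\xi-\sigma^2/4,\qquad u+u^2\le\xi-\sigma^2/8. \tag{10}$$
The truncation at $2$ is inactive here because $X\le1$.

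On every pair, $(Q^0-Q)^2\le\sigma^2+\mathbf 1_{\rm bad}$. Consequently,
$$\mathrm{Var}_{\pi(s)}Q\le2\,\mathrm{Var}_{\pi(s)}Q^0+2\,\mathbb E_{\pi(s)}[\sigma^2+\mathbf 1_{\rm bad}], \tag{11}$$
and the same holds with $Q$ and $Q^0$ exchanged.

### C.1 Proof of Lemma 4

*First inequality.* By (8) and (10), on a regular pair,
$$\widetilde Q_j-\psi(X)\le\psi'(X)(\xi-\sigma^2/8).$$
The left side is at most $0$ on an uncovered pair and at most $3$ on a bad pair. Condition on the pilot data and apply Lemma 3(2) with $\lambda=\psi'(X)/L$. The conditional exponential moment is at most $1+e^{3/L}\Pr(\text{bad}\mid\text{pilot data})$. Now apply Lemma 3(1).

*Second inequality.* Condition on the pilot data. If $Z(s)<1/2$, then $X(s)\le1-3L/2\le-L$. Since $\widetilde V_j(s)\ge-1$, we get $\psi(X(s))-\widetilde V_j(s)\le e^{-L}$, which suffices.

Suppose $Z(s)\ge1/2$. Then $b=b(s)\le1/2$, so the minimum defining $b$ equals its second argument. Put
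$$g=\psi'(X(s)),\qquad D(a)=X(s,a)-X(s),\qquad r(a)=\widetilde Q_j(s,a)-\psi(X(s))\in[-2,3].$$
Let $v(a)=D(a)+u(s,a)$ on regular pairs, and $v(a)=-2$ on all others. By (8), (9) and (10), $r\ge gv$.

Use $e^{-\alpha r}\le1-\alpha r+\alpha^2r^2$ and $\log(1+x)\le x$. The function $r-\alpha r^2$ increases on $(-\infty,3]$, and $g\le1$. Hence
$$\widetilde V_j(s)-\psi(X(s))\ge\mathbb E_{\pi(s)}[r-\alpha r^2]\ge g\,\mathbb E_{\pi(s)}[v-\alpha v^2]. \tag{12}$$

On regular pairs, (10) gives $v-\alpha v^2\ge D-2\alpha D^2+\xi-\sigma^2/2$. On the others, $v-\alpha v^2\ge-3\ge D-3L$, because $D\le1+2L$. So in all cases,
$$v-\alpha v^2\ge D-2\alpha D^2+(\xi+\sigma^2/8)\mathbf 1_{\rm reg}-3L(\sigma^2+\mathbf 1_{\rm bad}). \tag{13}$$

Let $\bar Z$ and $\nu$ be the mean and variance of $Z(s,a)$ under $\pi(\cdot\mid s)$. Since $Z(s)=(1-b)\bar Z$, we have $\bar Z\ge1/2$ and
$$\mathbb E_{\pi(s)}D=2L\big(\nu+(2b-b^2)\bar Z^2\big)\ge2L\nu+Lb/2.$$
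Also, $|Z(s,a)^2-Z(s)^2|\le2|Z(s,a)-Z(s)|$, so
$$\mathbb E_{\pi(s)}D^2\le2\,\mathrm{Var}_{\pi(s)}Q+32L^2(\nu+b).$$
Our parameters satisfy $64\alpha L^2=L/4$ and $Lb/4=4L\,\mathbb E_{\pi(s)}\sigma^2+8\alpha\,\mathrm{Var}_{\pi(s)}Q^0$. With (11), this gives
$$\mathbb E_{\pi(s)}[D-2\alpha D^2]\ge\frac{Lb}4-4\alpha\,\mathrm{Var}_{\pi(s)}Q\ge\mathbb E_{\pi(s)}[3L\sigma^2-\mathbf 1_{\rm bad}].$$
Combining this with (12) and (13), we obtain
$$\frac{\psi(X(s))-\widetilde V_j(s)}{L}\le\mathbb E_{\pi(s)}\Big[-\frac gL(\xi+\sigma^2/8)\mathbf 1_{\rm reg}+4\cdot\mathbf 1_{\rm bad}\Big].$$
Exponentiate, apply Jensen's inequality over $a$, and use Lemma 3(2) with $\lambda=-g/L$. The conditional exponential moment is at most $1+e^4\,\mathbb E_{\pi(s)}\Pr(\text{bad}\mid\text{pilot data})$. Lemma 3(1) completes the proof. ∎

### C.2 Proofs of Corollary 5 and Theorem 6

Suppose $U_j$ is determined by the end of block $j$ and $\mathbb E_je^{U_j}\le e^c$ for all $j$. Markov's inequality shows that, with probability at least $1-\delta/4$,
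$$\sum_{j\le J}U_j\le Jc+\log(4/\delta). \tag{14}$$
Note that $J2^{-L}\le1$ and $\log(4/\delta)\lesssim L$.

**Proof of Corollary 5.** The variable $E_j/(2HL)$ is an average of the exponents in Lemma 4. The averaging distribution depends only on $\pi^\star$ and is not random. Jensen's inequality gives $\mathbb E_je^{E_j/(2HL)}\le1+\mathcal O(2^{-L})$. Apply (14). ∎

**Proof of Theorem 6.** Use $\psi(x)\ge x$, $1-Z^2\le2(1-Z)$ and $1-\prod_h(1-b_h)\le\sum_hb_h$. Then apply (11) with $Q$ and $Q^0$ exchanged:
$$B_j\le4L\,\mathbb E^\pi\sum_hb(s_h)\le\frac{\mathcal V_j}{L}+65LS_j,\qquad S_j:=\mathbb E^\pi\sum_h(\sigma^2+\mathbf 1_{\rm bad})(s_h,a_h).$$
We have $0\le S_j\le2H$, and Lemma 3 gives $\mathbb E_jS_j\lesssim H(dL^5/n+2^{-L})$. Since $e^x\le1+2x$ on $[0,1]$, applying (14) to $S_j/(2H)$ gives $\sum_jS_j\lesssim JHdL^5/n+HL$. ∎

## Appendix D: Proofs for Tilted Episodes

**Proof of Lemma 7.** The tilted law has density $W=\prod_h(1-\varepsilon_hf_h/2)$ with respect to the fair one. Put
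$$M=\tfrac12\sum_h\varepsilon_hf_h,\qquad N=\tfrac14\sum_hf_h^2.$$
Then $\mathbb E^\pi W=1$ and $\mathbb E^\pi M=0$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$W-1\ge\log W\ge-M-N.$$
Thus $W-1+M+N\ge0$. Using $0\le y\le1$,
$$\mathbb E^\pi[(W-1+M)y]\le\mathbb E^\pi[(W-1+M+N)y]\le\mathbb E^\pi[W-1+M+N]=\mathbb E^\pi N.$$
Hence $\mathbb E^{\rm tilt}y-\mathbb E^\pi y\le\mathbb E^\pi[N-My]=\frac14\mathbb E^\pi\sum_h(f_h^2-2f_hY_h)$. ∎

**Proof of Theorem 8.** Write $Y_{t,h}=\varepsilon_{t,h}y_t$ and
$$f^\circ_{t,h}=\tfrac12\big(Q(s_{t,h},a^+_{t,h})-Q(s_{t,h},a^-_{t,h})\big).$$
For each block and layer, $f^\circ_{t,h}=\langle v,z_{t,h}\rangle$ for one vector $v$ with $\|v\|_2^2\le d$.

Before clipping, $f_{t,h}$ is the forecaster of Vovk (2001) and Azoury and Warmuth (2001). For any sequence with labels in $[-1,1]$, its square-loss regret against $v$ is at most $\|v\|_2^2+\log\det(I+\sum zz^\top)$. Clipping cannot increase the loss. So for each block and layer,
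$$\sum_{t\in\mathcal M}\big[(f_{t,h}-Y_{t,h})^2-(f^\circ_{t,h}-Y_{t,h})^2\big]\le d+d\log(1+4T)\lesssim dL. \tag{15}$$

Define
$$\Xi_t=y_t-V_t^\pi-\tfrac14\mathbf 1\{t\in\mathcal M\}\sum_h\big[(f_{t,h}-Y_{t,h})^2-(f^\circ_{t,h}-Y_{t,h})^2\big].$$
Then $|\Xi_t|\le1+H$. Condition on the history before episode $t$, including the current set $\mathcal P$ but not the coin of episode $t$. This fixes $Q$ and the prediction rules.

For a pilot episode, $\Xi_t$ has conditional mean zero. An episode $t\in\mathcal I$ is tilted or main with equal probability, so Lemma 7 bounds its conditional mean by
$$\tfrac18\,\mathbb E^\pi\sum_h\big[(f_h^\circ)^2-2f_h^\circ Y_{t,h}\big]. \tag{16}$$
Under fair signs, the losses before step $h$ cancel, and
$$\mathbb E^\pi[Y_{t,h}\mid s_h,a_h^+,a_h^-]=\tfrac12\big(Q_t^\pi(s_h,a_h^+)-Q_t^\pi(s_h,a_h^-)\big). \tag{17}$$
The average of (17) over $\mathcal I$ is $f_h^\circ$. Moreover, $\mathbb E^\pi\sum_h(f_h^\circ)^2=\mathcal V_j/2$. Therefore (16) sums over $\mathcal I$ to $-|\mathcal I|\mathcal V_j/16=-3n\mathcal V_j/64$.

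By Azuma's inequality, with probability at least $1-\delta/4$, the sum of $\Xi_t$ over all complete blocks exceeds the sum of its conditional means by at most $\mathcal O(H\sqrt{TL})$. Adding (15) over blocks and layers proves the theorem. ∎

## Appendix E: Proofs of the Final Regret Bounds

### E.1 Per-Step Feedback

**Proof of Theorem 9.** The numbers $\Delta_t\in[-1,1]$ are fixed before $\mathcal I$ is drawn. By (7), $\mathbb E_je^{\lambda R_j}\le e^{\lambda^2n}$. Taking $\lambda=\sqrt{L/T}$ in (14) gives $\sum_jR_j\lesssim\sqrt{TL}$ with probability at least $1-\delta/4$.

Insert this bound, Corollary 5, and Theorems 6 and 8 into (5). With probability at least $1-\delta$,
$$\frac{\mathrm{Reg}_T}{H}\le n\Big(\frac1L-\frac3{64}\Big)\sum_j\mathcal V_j+\mathcal O\Big(nHL\log A+nHL^2+\frac{THdL^6}{n}+H\sqrt{TL}\Big).$$
The first term is nonpositive because $L\ge22$. Since $n$ is of order $L^2\sqrt{dT/\log A}$, the rest is $\mathcal O(HL^4\sqrt{dT\log A})$.

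For the last claim, let $\epsilon=1/(T\sqrt d)$. At each state, use a fixed greedy rule to keep a maximal set of actions whose features are $\epsilon$-separated. At most $(3/\epsilon)^d$ actions remain. Replacing an action by its nearest retained action changes $Q_t^{\pi^\star}$ by at most $2/T$. By the performance-difference identity, making this replacement throughout $\pi^\star$ adds at most $2H^2$ to its total loss in the original scale. Run the algorithm on the retained actions. ∎

### E.2 Aggregate Feedback

**Proof of Theorem 10.** The feedback models coincide for $H=1$, so let $H\ge2$. Step 2, Theorem 8 and the bound on $R_j$ need only $y_t$ and remain valid. We modify Steps 3 and 4 so that they refer to the loss
$$\bar\ell'(s,a)=\frac{1+Q(s,a)-V(s)}{2H}\in[0,1/H].$$
Under $\pi$, its value functions on layer $h$ are
$$V'(s)=\frac{H-h+1}{2H},\qquad Q'(s,a)=V'(s)+\frac{Q(s,a)-V(s)}{2H}.$$
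By the performance-difference identity, the value of $\pi$ minus that of $\pi^\star$ under $\bar\ell'$ is $\bar\Delta_j/(2H)$.

Let $\phi'(s,a)=\phi(s,a)-\mathbb E_{\pi(s)}\phi$. Consider least squares with query $\phi'(s,a)$, regressors $\phi'(s_{t,h},a^+_{t,h})$ and labels $\varepsilon_{t,h}y_t/H$. The labels lie in an interval of length $2/H\le1$. Averaging (17) over $a^-$ shows that their conditional mean is
$$\frac{Q_t^\pi(s_{t,h},a^+_{t,h})-V_t^\pi(s_{t,h})}{2H},$$
which is linear in the regressor. So Lemma 2 applies.

Define $\widehat Q$ as the known constant $V'(s)$ plus this prediction from $\mathcal M$. Define $Q^0$ in the same way from $\mathcal P$, clipped to $[0,1]$. Keep the original regressors for $\widehat Z$. In $\rho$ and in the definition of a regular pair, use the larger of the leverages for the two kinds of regressors.

The new regressor has the same law as $\phi'(s_h,a_h)$ under $\pi$. Applying the leverage arguments once for each kind proves Lemma 3 with $Q'$ in place of $Q$. Parts 1 and 3 lose at most a factor of two, and part 2 is unchanged.

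Inequality (4) and Appendix C use only Lemma 3 and the fact that the loss lies in $[0,1/H]$. They therefore apply to $\bar\ell'$, with terms $B_j'$, $E_j'$ and variance $\mathcal V_j'=\mathcal V_j/(4H^2)$. In place of (5), we get
$$\frac{\mathrm{Reg}_T}{H}\le n+\sum_j(F_j+R_j)+2Hn\Big(\frac{H\log A}{\alpha}+\sum_j(B_j'+E_j')\Big).$$
The coefficient of $\mathcal V_j$ is now $n\big(\frac1{2HL}-\frac3{64}\big)\le0$. Every other term in Appendix E.1 grows by a factor of at most $\mathcal O(H)$. ∎

## Appendix F: Proof of the Lower Bound

**Proof of Theorem 11.** Put $k=\lfloor\log_2A\rfloor$, $S=\lfloor(d-1)/k\rfloor$ and $\gamma=\frac18\sqrt{S/T}$, so that $k\gamma\le1/8$. Draw $u_1,\dots,u_S$ independently and uniformly from $\{\pm1\}^k$.

The initial state $s$ is uniform on $\{1,\dots,S\}$, and its actions are $a\in\{\pm1\}^k$. The first step has no loss. With probability $\frac12+\gamma\langle a,u_s\rangle$, it leads to a state of loss one, and otherwise to a state of loss zero. Assumption 1 holds with features $2^{-1/2}(1,e_s\otimes a/\sqrt k)$, padded with zeros, on the first layer and $e_1,e_2$ on the second.

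Flipping one coordinate $u_{s,i}$ changes the transition probability at $s$ by $2\gamma$, within $[3/8,5/8]$. The KL divergence between the two laws of the history is thus at most $18\gamma^2T/S=9/32$. By Pinsker's inequality, their total variation distance is at most $3/8$.

The initial state of an episode is independent of the past. Hence, in each episode, the learner chooses each coordinate of its action incorrectly with probability at least $5/16$, averaged over $u$. Each such mistake costs $2\gamma$. The average regret is therefore at least
$$\tfrac58\,Tk\gamma=\tfrac5{64}\,k\sqrt{ST}\gtrsim\sqrt{dT\log A},$$
and some fixed $u$ attains this bound. ∎
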